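# The Complexity of Optimal Association Rules over Three or More Numeric Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

An optimal association rule over numeric attributes is given by a region of maximum gain in a grid. With two attributes, polynomial time algorithms are known for convex, anchored convex, anchored triangular and $x$-admissible regions. We classify the corresponding problems for every fixed number $d$ of attributes. Suppose that $a$ attributes are anchored, $c$ are convex and $f$ are free. If $P\ne NP$, gain can be maximized in polynomial time exactly when $f\le1$ and either $c=0$ or $a+c\le2$.

For three attributes, none free and at least one convex, the best two-dimensional section of a cubical grid of $n$ pixels is within a factor $n^{1/3}$ of optimal. We show that achieving $n^{1/3-\varepsilon}$ is NP-hard. For every $d\ge3$ we find a convex region of maximum gain in time $2^{O(n^{1-2/d})}$, where convex means that every axis-parallel section is connected. We prove that this exponent is optimal under the Exponential Time Hypothesis. All lower bounds hold when the database is listed record by record.

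## 1 Introduction

An association rule over numeric attributes asserts that the records falling in a certain region tend to satisfy a target condition. Suppose that each of $d$ attributes has been divided into $N$ buckets, giving a grid of $n=N^d$ *pixels*. Throughout, $d$ is fixed. For a set $R$ of pixels, let $\mathrm{rec}(R)$ be the number of records in $R$, and let $\mathrm{hit}(R)$ be the number of these that satisfy the target. The *support* of $R$ is $\mathrm{hit}(R)$, its *confidence* is $\mathrm{hit}(R)/\mathrm{rec}(R)$, and its *gain* is $\mathrm{hit}(R)-\theta\,\mathrm{rec}(R)$ for a given rational $\theta$.

With $\theta=1/2$, a pixel can be given any integer gain $w$ by placing $2|w|$ records in it. Our reductions use polynomially bounded integer gains, so they produce databases of polynomial size.

The case $d=2$ is well understood. Fukuda et al. [7], building on [3], maximized gain over $x$-admissible regions. Yoda et al. [17] gave an $O(n^{1.5})$ algorithm for convex regions, which overfit less. Sprague [15] obtained linear time by anchoring a convex region to one or two edges of the grid. Most databases have more than two numeric attributes, and we ask which of these results extend to them.

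Two pixels are *adjacent* if their distance is 1. All distances are $\ell_1$ distances. A *flat* is the set of pixels obtained by fixing some of the attributes (possibly none or all), and a *section* of $R$ is its intersection with a flat. We call $R$ *convex* if all its sections are connected, the empty set counting as connected. This is the grid form of a notion of Fink and Wood [6], and for $d=2$ it is the convexity of [15, 17]. We call $R$ *line-convex* if it meets each axis-parallel line in an interval. We call $R$ *anchored* in an attribute if it is closed under decreasing that attribute.

Designate $a$ attributes as anchored, $c$ as convex and $f$ as free, with $a+c+f=d$. A *region of type* $(a,c,f)$ is a connected set that is anchored in each anchored attribute, and whose sections obtained by fixing all free attributes are convex. Thus the anchored triangular, anchored convex, convex and $x$-admissible regions have types $(2,0,0)$, $(1,1,0)$, $(0,2,0)$ and $(0,1,1)$. The empty region is allowed, so the maximum gain is nonnegative.

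Type $(d,0,0)$ is a maximum closure problem, solvable by a minimum cut [13]. Chen et al. [5] used minimum cuts for multidimensional regions organized around a common center. A convex region need not have such a center. Rectilinear convex subsets of planar point sets are treated in [10, 12]. The closest hardness result is that of Abam, Lavasani and Pankratov [1]: a maximum weight convex *polytope* is NP-hard to find in three dimensions, and hard to approximate in four. That result concerns arbitrary halfspaces and does not apply to the classes here.

We prove the following.

1. Gain can be maximized in polynomial time if $f\le1$ and either $c=0$ or $a+c\le2$. For every other type the problem is NP-hard.
2. If $c\ge1$ and $a+c\ge3$, it is NP-hard to approximate the maximum gain within $N^{1-\varepsilon}$, for every $\varepsilon>0$. A factor $N$ is achievable when $f=0$ and either $d=3$ or $c=1$.
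3. If $f=0$ and $d\ge3$, gain can be maximized in time $2^{O(N^{d-2})}$. Under the Exponential Time Hypothesis (ETH), time $2^{o(N^{d-2})}$ is impossible for type $(0,3,0)$, and for every type $(a,c,0)$ with $c\ge1$ and $d\ge4$.
4. If $c\ge1$ and $a+c\ge3$, deciding whether a region meets given support and confidence thresholds is strongly NP-complete. The maximum support at confidence at least $1/2$ is NP-hard to approximate within $N^{1-\varepsilon}$.

Section 2 gives the polynomial cases. Sections 3 and 4 complete (1) and prove (2). Sections 5 and 6 prove (3), and Section 7 proves (4). We do not determine the optimal exponential running time for types $(2,1,0)$ and $(1,2,0)$, or the exact approximation threshold outside the cases named in (2).

## 2 Maximizing Gain in Polynomial Time

This section collects two facts about convexity and then treats the tractable types.

**Proposition 2.1** *A set $R$ is convex if and only if any two of its pixels are joined in $R$ by a path that is monotone in every coordinate. Convexity is preserved by intersection with a box, by projection along an attribute, and by downward closure in an attribute.*

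*Proof.* A monotone path between two pixels of a flat stays in the flat, so the path condition implies convexity.

Let $R$ be convex. Take a path in a section $R\cap F$ whose ends satisfy $x_i\le t$. Each excursion into $x_i>t$ begins and ends in the connected section $R\cap F\cap\{x_i=t\}$, and can be replaced by a path there. Hence $R\cap\{x_i\le t\}$ is convex. The same holds for $x_i\ge t$, and therefore for boxes. For distinct $p,q\in R$, the box they span meets $R$ in a connected set, so $p$ has a neighbor in $R$ that is closer to $q$. Induction gives a monotone path.

Monotone paths project to monotone paths, which settles projection. Finally, let $R'$ be the downward closure of $R$ in $x_i$. If $x_i$ varies in $F$, then $R'\cap F$ is the downward closure of the connected set $R\cap F$. Otherwise $R'\cap F$ is a projection of the intersection of $R$ with a box. In both cases it is connected. $\square$

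Write a pixel as $(x,z)$, where $z$ is the last coordinate, and compare vectors coordinatewise. The *hull* $H(S)$ of a set $S$ consists of the pixels $(x,z)$ for which there are $(x',z'),(x'',z'')\in S$, not necessarily distinct, with
$$x'\ge x,\qquad x''\ge x,\qquad z'\ge z\ge z''.$$

**Proposition 2.2** *A set that is anchored in the first $d-1$ attributes and meets every $z$-line in an interval is convex. In particular, $H(S)$ is a region of type $(d-1,1,0)$ containing $S$.*

*Proof.* Within a flat, decrease all the varying $x$-coordinates of a pixel to their least values. This stays in the set, and brings every pixel of the section to a single pixel or to a single interval of a $z$-line. The hull satisfies both hypotheses by definition. $\square$

**Proposition 2.3** *If $f\le1$, and $c=0$ or $a+c\le2$, a region of maximum gain can be found in polynomial time.*

*Proof.* Let $f=0$. If $c=0$, the regions are exactly the downward closed sets, and [13] applies. The one-dimensional cases are trivial, and the remaining cases are solved in [15, 17].

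Let $f=1$, with free attribute $z$. Let $G_z(p,q)$ be the maximum gain, in layer $z$, of a region of type $(a,c,0)$ containing $p$ and $q$. It is found by adding a large bonus to $p$ and $q$ and using the case $f=0$.

A union of such regions, one per layer, is connected exactly when its nonempty layers are consecutive and each overlaps the next. Let $F_z(q)$ be the maximum gain of a region whose last nonempty layer is $z$ and contains $q$. With $F_0=-\infty$,
$$F_z(q)=\max\Big(G_z(q,q),\ \max_p\big(F_{z-1}(p)+G_z(p,q)\big)\Big).$$
The answer is the largest of these values and 0. $\square$

## 3 NP-hardness with Two Anchored Attributes and One Convex Attribute

This section reduces INDEPENDENT SET in planar graphs, which is NP-complete [9], to type $(2,1,0)$. Let $G$ be a planar graph with $k$ vertices, none isolated. Write $\mathrm{ind}(G)$ for its independence number. We first encode $G$ as a sequence.

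**Proposition 3.1** *In polynomial time one can find distinct heights $h(v)\in\{2,4,\dots,2k\}$ and a sequence $v_1,\dots,v_m$ of vertices such that*

1. *the ends of each edge occur next to each other somewhere in the sequence;*
2. *the terms strictly between two successive occurrences of a vertex $v$ are either all higher than $v$ or all lower than $v$.*

*Proof.* Every planar graph has a visibility representation, computable in polynomial time [14, 16]. In it the vertices are disjoint horizontal bars, and each edge is a vertical segment that joins the bars of its ends and meets no other bar. Number the bars by height, breaking ties arbitrarily, and double the numbers to obtain $h$.

Take the vertical lines containing edges from left to right. For each line, list the bars that meet it from bottom to top, and then from top to bottom. Concatenate these lists. Property 1 is immediate.

If property 2 fails, there is an $i$ such that $h(v)$ is strictly between $h(v_i)$ and $h(v_{i+1})$, and $v$ occurs both before and after these two terms. The bar of $v$ then meets the line or lines that produced them. If they come from one line, they are equal or consecutive on it, so $v$ cannot lie between them. If they come from two lines, each is lowest on its line, so $v$ is at least as high as both. Either case is a contradiction. $\square$

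Use a grid of side $b=\max(m,2k)$. For $1\le i\le j\le m$ write
$$\langle i,j,z\rangle=(i,\ m+1-j,\ z).$$
The first two coordinates of $\langle l,l,z'\rangle$ are at least those of $\langle i,j,z\rangle$ exactly when $i\le l\le j$. Assign gains as follows.

- For each $i$, the *occurrence pixel* $\langle i,i,h(v_i)\rangle$ has gain $1$.
- For successive occurrences $i<j$ of a vertex $v$, the *link pixel* $\langle i,j,h(v)\rangle$ has gain $-1$.
- For each edge, choose one $i$ for which it equals $v_iv_{i+1}$. The *edge pixel* $\langle i,i+1,\min(h(v_i),h(v_{i+1}))+1\rangle$ has gain $-1$.

These pixels are distinct. All others have gain 0.

**Proposition 3.2** *The maximum gain of a region of type $(2,1,0)$ in this grid is $\mathrm{ind}(G)$. Hence maximizing gain for this type is NP-hard, even with gains in $\{-1,0,1\}$.*

*Proof.* Let $R$ be a region, and let $I$ be the set of vertices all of whose occurrence pixels lie in $R$. By anchoring, a link pixel lies in $R$ whenever either of its two occurrence pixels does. So the occurrence and link pixels of a vertex in $I$ contribute exactly 1.

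For $v\notin I$, fix a missing occurrence. Charge each occurrence in $R$ to the link next to it on the side of the missing one. These links are distinct and lie in $R$, so $v$ contributes at most 0.

Suppose that both ends of an edge $v_iv_{i+1}$ are in $I$. Then $R$ contains $\langle i,i+1,h(v_i)\rangle$ and $\langle i,i+1,h(v_{i+1})\rangle$, and hence the edge pixel between them. The gain of $R$ is therefore at most $|I|$ minus the number of edges inside $I$. Deleting one end of each such edge shows that this is at most $\mathrm{ind}(G)$.

Conversely, let $I$ be independent, and let $R$ be the hull of its occurrence pixels. Then $\langle i,j,z\rangle\in R$ exactly when $v_i,\dots,v_j$ include a member of $I$ of height at least $z$ and a member of $I$ of height at most $z$. Thus $R$ contains no edge pixel, and no occurrence pixel of a vertex outside $I$. By property 2, it contains no link pixel of such a vertex. Its gain is $|I|$. $\square$

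## 4 Approximating the Maximum Gain

This section extends Proposition 3.2 to the other hard types and widens its gap of 1 to a factor $N^{1-\varepsilon}$. We chain copies of the instance, and charge a toll for passing from one copy to the next.

**Proposition 4.1** *Let $a\in\{0,1,2\}$, let $G$ and $b$ be as in Section 3, and let $1\le T\le k$. There are a block of integer gains and an integer $\tau>0$, of size and magnitude polynomial in $k$, with the following property. For every $t\ge1$ one can construct, in time polynomial in $k$ and $t$, a three-dimensional grid of side $N=t(b+1)$ whose positive gains lie in $t$ copies of the block, such that*

1. *if $\mathrm{ind}(G)\ge T$, some region of type $(a,3-a,0)$ has gain at least $t$;*
2. *if $\mathrm{ind}(G)<T$, every region of that type meeting $r\ge1$ blocks has gain at most $\tau-(r-1)$.*

*Proof.* Call the attributes $x,y,z$, the first $a$ being anchored, and let $x$ and $y$ start at 0. The block is $\{0,\dots,b\}^2\times\{1,\dots,b\}$. Its *wall* $W$ consists of the pixels with $x=0$ or $y=0$. Off the wall, use twice the gains of Section 3. Give each wall pixel a gain $B$ exceeding the total absolute gain off the wall.

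A subset of the block that misses a wall pixel has gain less than $B|W|$. A line-convex subset that contains $W$ is anchored in $x$ and $y$. By Propositions 2.2 and 3.2, the maximum gain of a line-convex subset is therefore $B|W|+2\,\mathrm{ind}(G)$. It is attained by a convex set $R^*\supseteq W$ that is anchored in $x$ and $y$. Put $\tau=B|W|+2(T-1)$.

For $1\le j\le t$, place block $j$ at offset
$$\big((j-1)b,\ (t-j)b,\ (j-1)(b+1)\big).$$
For $j<t$, the plane $z=j(b+1)$ separates blocks $j$ and $j+1$. A pixel of this plane is a *toll pixel* if all its anchored coordinates are 0. Toll pixels have gain $-(\tau+1)$. All other pixels outside the blocks have gain 0.

Suppose that $\mathrm{ind}(G)<T$. A region collects at most $\tau$ from each block that it meets. If it meets $r$ blocks, then it is connected across at least $r-1$ separating planes, and by anchoring it contains a toll pixel in each. Its gain is at most $r\tau-(r-1)(\tau+1)$, which proves (2).

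Suppose that $\mathrm{ind}(G)\ge T$. Let $R_0$ consist of a copy of $R^*$ in every block, together with the pixels $(jb,(t-j)b,j(b+1))$ for $j<t$. The set $R^*$ contains the opposite corners $(0,b,1)$ and $(b,0,b)$ of its block. Each added pixel joins the second corner of one block to the first corner of the next. Consequently, pixels of $R_0$ not in a common block are joined by a path on which $x$ and $z$ never decrease and $y$ never increases. So $R_0$ is convex.

Close $R_0$ downward in the anchored attributes. By Proposition 2.1 the result has the required type. It acquires no new pixel in any block, and contains exactly one toll pixel in each separating plane. Its gain is at least $t(\tau+2)-(t-1)(\tau+1)\ge t$. $\square$

An instance can be *padded* with further attributes of any kind. Place it in the flat where the new attributes take their least values. Give every other pixel a negative gain whose magnitude exceeds the total positive gain. The regions of nonnegative gain are then exactly those of the original instance.

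**Proposition 4.2** *Let $c\ge1$ and $a+c\ge3$. For every $\varepsilon>0$, approximating the maximum gain for type $(a,c,f)$ within a factor $N^{1-\varepsilon}$ is NP-hard. If $f=0$, and $d=3$ or $c=1$, a factor $N$ is achievable in polynomial time.*

*Proof.* Select three attributes that are not free, at least one of them convex. Apply Proposition 4.1 and pad. We may assume $\varepsilon<1$. Choose $t$, polynomial in $k$, with $t^\varepsilon>\tau(b+1)$. Then $t>\tau N^{1-\varepsilon}$. The optimum is at least $t$ if $\mathrm{ind}(G)\ge T$, and at most $\tau$ otherwise.

For the algorithm, fix a convex attribute in each of the $N$ possible ways. Each resulting problem is solved by Proposition 2.3, and its solution is also a region of the original type. One of the $N$ corresponding sections of an optimal region has at least $1/N$ of its gain. $\square$

**Proposition 4.3** *Maximizing gain is NP-hard for every type not covered by Proposition 2.3.*

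*Proof.* Only $f\ge2$ remains, and by padding it suffices to treat type $(0,0,2)$. These regions are the arbitrary connected sets of a planar grid, for which the following argument is standard. The rectilinear Steiner tree problem is NP-complete with polynomially bounded integer coordinates [8]. Give every pixel gain $-1$, and add a bonus $n+1$ at each terminal. An optimal region is then a smallest connected set containing all terminals. $\square$

## 5 Maximizing Gain in a Convex Region

This section gives an exact algorithm for $f=0$ and $d\ge3$. By Proposition 2.3 we may assume that the last attribute $z$ is convex. We sweep along $z$, and show that two sets of dimension $d-1$ record all that is needed about the past.

**Proposition 5.1** *Let $R$ be convex, with last nonempty layer $S\times\{z\}$, and let $P$ be its projection along $z$. Let $S'$ be nonempty and convex. Then $R\cup(S'\times\{z+1\})$ is convex if and only if every flat of the $(d-1)$-dimensional grid that meets both $P$ and $S'$ also meets $S\cap S'$.*

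*Proof.* Sections in which $z$ is fixed are connected by hypothesis. Any other section lies over a flat $F$ of the smaller grid. It is the union of a connected section of $R$ and the connected set $(S'\cap F)\times\{z+1\}$. Both parts are nonempty exactly when $F$ meets $P$ and $S'$. They are adjacent exactly when $F$ meets $S\cap S'$. $\square$

Let $\mathcal C$ be the family of nonempty regions of type $(a,c-1,0)$. In the algorithm, $V_z(S,P)$ is the maximum gain of a region with last layer $S\times\{z\}$ and projection $P$. Initially every entry is $-\infty$.

**Algorithm for a region of type $(a,c,0)$.**

1. For all $z$ and all $S\in\mathcal C$, set $V_z(S,S)=\mathrm{gain}(S\times\{z\})$.
2. For $z=1$ to $N-1$, and for all $S,P,S'\in\mathcal C$ satisfying the condition of Proposition 5.1, replace $V_{z+1}(S',P\cup S')$ by $V_z(S,P)+\mathrm{gain}(S'\times\{z+1\})$ if the latter is larger.
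3. Return the largest entry, or 0 if that is larger.

**Proposition 5.2** *For $d\ge3$ and $f=0$, a region of maximum gain can be found with $2^{O(N^{d-2})}$ arithmetic operations.*

*Proof.* The nonempty layers of a region are consecutive. By Proposition 2.1, the union of its layers up to any one of them is again a region, and the projection of this union belongs to $\mathcal C$. Correctness now follows from Proposition 5.1 by induction on $z$. An optimal region is recovered by storing predecessors.

A nonempty convex set in an $N\times N$ grid is bounded by a closed lattice walk of length at most $4N$, so there are $2^{O(N)}$ such sets. A member of $\mathcal C$ is determined by $N^{d-3}$ parallel planar sections. Hence $\mathcal C$ has $2^{O(N^{d-2})}$ members and can be listed within that time. The algorithm is polynomial in $N$ and $|\mathcal C|$. $\square$

## 6 A Matching Lower Bound

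This section shows that the exponent $N^{d-2}$ cannot be reduced. Under ETH, INDEPENDENT SET on graphs with $m$ edges and no isolated vertices has no $2^{o(m)}$ algorithm [11]. Let $G$ be such a graph, with vertices $1,\dots,k$. We encode it in a grid of side $O(m^{1/(d-2)})$.

**Coordinates.** Let $x_1,\dots,x_{d-1}$ range over $[-L,L]$, and let the convex attribute $z$ range over $[0,2L]$. The *level* of a pixel is the sum of its coordinates. Its *position* is $(y,z)$, where $y=(x_2,\dots,x_{d-1})$. We write $[y,z;\ell]$ for the pixel with position $(y,z)$ and level $\ell$. Thus changing only $\ell$ changes only $x_1$. Let $e$ be the unit vector of $y$-space in the direction of $x_2$.

The *core* $K$ consists of all pixels of levels $-1$ and $0$, except for certain *contacts*. Contacts are used only when $d=3$. They will have level 0 and $z\ge8$.

**Wires.** Give the edges $g$ distinct points $y_g\in8\mathbb Z^{d-2}$, with nonnegative coordinates of size $O(m^{1/(d-2)})$. Assign to one end of $g$ the *high stub* $\{(y_g,3)\}$, and to the other the *low stub* $\{(y_g+4e,z):1\le z\le3\}$. Distinct stubs are at distance at least 4, and distinct low stubs are at distance at least 8. Put
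$$t_g=[y_g,3;4],\qquad s_g=[y_g+4e,1;6],\qquad r_g=[y_g,2;3].$$
We call $t_g$ and $s_g$ the *terminals* of the high and low stubs.

A *system of wires* is a family of connected sets of positions, at mutual distance at least 2, whose union meets $z\le3$ in exactly the stubs. For a wire $T$, let $P(T)$ consist of the pixels of levels 1 and 2 with position in $T$, together with the terminals of the stubs in $T$. We take $L$ large enough that all pixels in these sets, and in the sets $Q_v$ below, are at distance at least 10 from every face of the grid other than $z=0$.

Draw an *arc* $p\to q$ if $q$ lies strictly between $p$ and a pixel of $K$ on an axis-parallel line. A line-convex set containing $K$ and $p$ must then contain $q$.

**Proposition 6.1** *Every system of wires has the following properties.*

1. *Each $P(T)$ is connected by its arcs, ignoring their directions.*
2. *A line-convex set containing $K$, $s_g$ and $t_g$ contains $r_g$.*
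3. *Let $\mathcal T$ be a set of wires that together contain at most one stub of each edge. Let $H_{\mathcal T}$ be the hull of $K$, all pixels of negative level, and the sets $P(T)$ for $T\in\mathcal T$. Then $H_{\mathcal T}$ contains no $r_g$, and no pixel of $P(T')$ for $T'\notin\mathcal T$.*

*Proof.* (1) For each position $q\in T$ there is an arc $[q;2]\to[q;1]$. Each terminal has an arc to the pixel of level 2 at its position. Now let $q,q'\in T$, where $q'$ exceeds $q$ by a unit vector. The line from $[q';2]$ through $[q;1]$ next reaches a pixel of level 0, which is in the grid because wires have $z\ge1$. Either this pixel is in $K$, or it is a contact and the following pixel is in $K$. So $[q';2]\to[q;1]$ is an arc.

(2) There is an arc from $s_g$ to $[y_g,1;2]$ along an $x_2$-line. The pixel $r_g$ lies between $[y_g,1;2]$ and $t_g$ on a $z$-line.

(3) Call the pixels whose hull is taken *generators*. Suppose that $p\in P(T')$ lies in $H_{\mathcal T}$. Then $p\le p'$ for some generator $p'$. Since $p$ has positive level, $p'\in P(T)$ for some $T\in\mathcal T$. The distance between their positions is at most the difference of their levels. There are three cases.

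- If $p'$ is not a terminal, that distance is at most 1.
- If $p'=t_g$, then $p$ has $z\le3$, so its position lies in a stub within distance 3.
- If $p'=s_g$, then $p$ has $z=1$, so its position lies in a low stub within distance 5.

In every case $T'=T$.

The $x$-coordinates of $r_g$ sum to 1. The only generators whose $x$-coordinates have positive sum are the pixels $t_{g'}$ and $[y_{g'}+4e,1;2]$, with sum 1, and $s_{g'}$, with sum 5. Suppose that the $x$-part of one of them is at least that of $r_g$. If its sum is 1, the two $x$-parts are equal, so it is $t_g$. If it is $s_{g'}$, then $y_{g'}+4e-y_g$ is nonnegative with sum at most 4, so $g'=g$. Since $t_g$ has $z=3$ and $s_g$ has $z=1$, the hull can contain $r_g$ only if both are generators. $\square$

We enforce constraints by gains in the following way. Suppose that we are given disjoint *clusters* of pixels outside $K$, each connected by its arcs. Call a region *feasible* if it contains $K$, avoids every $r_g$, and contains all or none of each cluster.

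**Proposition 6.2** *Let $w_0$ be an integer function on the pixels with $\sum|w_0|\le k$, and suppose that a feasible region of type $(a,c,0)$ exists. One can construct polynomially bounded integer gains for which every optimal region of this type is feasible, and maximizes $w_0$ among feasible regions.*

*Proof.* Start with $w_0$. For each arc $p\to q$ inside a cluster, add $k+1$ at $p$ and subtract $k+1$ at $q$. Subtract $k+1$ at every $r_g$. Finally add, at each pixel of $K$, a bonus exceeding the total absolute gain assigned so far.

The bonus forces an optimal region to contain $K$. For a line-convex set containing $K$, an arc contributes 0 if both or neither of its ends is present, and $-(k+1)$ otherwise. So an infeasible region containing $K$ loses at least $k+1$, whereas a feasible region loses nothing. The values of $w_0$ on two regions differ by at most $k$. $\square$

When $d\ge4$, positions have at least three coordinates, and wires can pass one another. The layout below is a form of the cube wiring of de Berg et al. [4].

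**Proposition 6.3** *Assume ETH. For $d\ge4$ and $c\ge1$, gain cannot be maximized over regions of type $(a,c,0)$ in time $2^{o(N^{d-2})}$.*

*Proof.* We construct one wire $T_v$ for each vertex $v$, containing all stubs assigned to $v$. Let $\Lambda=\{0,\dots,M\}^{d-2}$, with $M=O(m^{1/(d-2)})$ chosen so that the $y$-coordinates of all stubs lie in $4\Lambda$. Place a token at each point of $\Lambda$, so that each stub has its own token.

Any permutation of the tokens can be performed in $O(M)$ rounds, each exchanging disjoint pairs of adjacent tokens, and the rounds can be found in polynomial time [2]. Choose a permutation that makes the tokens of each vertex consecutive along a Hamiltonian path of $\Lambda$.

Draw the motion as disjoint paths that start at $2\Lambda\times\{2\}$ and rise in $z$, using three layers per round. To exchange tokens at $2p$ and $2p+2e'$, where $e'$ is a coordinate unit vector of $y$-space, choose a different coordinate unit vector $e''$.

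- In the first layer, the first token moves to $2p+e''$ and on to $2p+e''+2e'$.
- In the second layer, the second token moves straight to $2p$.
- In the third layer, the first token moves to $2p+2e'$.

The exchange stays over the cubes $2p+\{0,1\}^{d-2}$ and $2p+2e'+\{0,1\}^{d-2}$, so different exchanges do not meet. In one further layer, join the consecutive tokens of each vertex. Discard the paths of unused tokens.

Now double all coordinates, filling in the midpoint of every step. The sets belonging to different vertices are then at distance at least 2, and they begin at $z=4$. Attaching the stubs gives a system of wires, with $N=2L+1=O(M)$.

Take the sets $P(T_v)$ as clusters. Let $w_0$ be 1 at one pixel of each cluster and 0 elsewhere. By Proposition 6.1(2), the clusters in a feasible region correspond to an independent set. By Propositions 6.1(3) and 2.2, every independent set arises from a feasible region of type $(d-1,1,0)$, which is also of type $(a,c,0)$. By Proposition 6.2, maximizing gain therefore finds $\mathrm{ind}(G)$. Since $N^{d-2}=O(m)$, the result follows. $\square$

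When $d=3$, wires cannot pass one another on the same side of the core. A convex region, however, can use both sides.

**Proposition 6.4** *Assume ETH. Gain cannot be maximized over regions of type $(0,3,0)$ in time $2^{o(N)}$.*

*Proof.* Number the edges $1,\dots,m$ and put $y_g=8g$. Extend each stub $\sigma$ straight up to $z=8k$, forming a wire $T_\sigma$. If $\sigma$ has coordinate $y$ and is assigned to the vertex $v$, its contact is $p_\sigma=[y,8v;0]$. For each vertex $v$ put
$$Q_v=\{[y,z;\ell]:\ 0\le y\le8m+4,\ \ z\in\{8v-1,8v\},\ \ \ell\in\{-3,-2\}\}.$$
We may take $N=O(m)$. Let $e_1,e_2,e_3$ be the coordinate unit vectors. Observe that
$$p_\sigma-e_i-e_j\in Q_v\quad\text{whenever } i\ne j \text{ and }\sigma\text{ is assigned to }v.\tag{$*$}$$

The clusters are the sets $P(T_\sigma)\cup\{p_\sigma\}$ and the sets $Q_v$. The former are connected by Proposition 6.1(1) and the arcs $p_\sigma+e_1\to p_\sigma$. The latter are connected by the arcs $p\to p+e_i$ from level $-3$ to level $-2$. Let $w_0$ be $-1$ at one pixel of each $Q_v$, and 0 elsewhere. By Proposition 6.2, it suffices to show that the sets
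$$I(R)=\{v:Q_v\cap R=\emptyset\},$$
for feasible convex $R$, are exactly the independent sets of $G$.

Let $R$ be feasible and convex, and let $\sigma$ be assigned to $v\in I(R)$. The core pixels $p_\sigma-e_1$ and $p_\sigma-e_2$ are joined in $R$ by a monotone path. Its middle pixel is $p_\sigma$ or $p_\sigma-e_1-e_2$, and $(*)$ excludes the latter. So $R$ contains the whole cluster of $\sigma$, including its terminal. By Proposition 6.1(2), $I(R)$ is independent.

Conversely, let $I$ be independent, and let $\mathcal T$ consist of the wires of the stubs assigned to $I$. Let $U$ be the upward closure, in all three coordinates, of the pixels of level at least $-1$ and the sets $Q_v$ with $v\notin I$. Put $R=H_{\mathcal T}\cap U$.

The set $R$ contains $K$, the sets $Q_v$ for $v\notin I$, and the sets $P(T_\sigma)$ for $T_\sigma\in\mathcal T$. It also contains the contacts of these wires, because $H_{\mathcal T}$ is anchored in $x_1$. No other contact is coordinatewise below a generator: terminals have $z\le3$, the other generators have level at most 2, and distinct wires are at distance at least 4. A pixel of $U$ of level at most $-2$ is within distance 1 of some $Q_v$ with $v\notin I$, so $R$ avoids $Q_v$ for $v\in I$. Together with Proposition 6.1(3), this shows that $R$ meets the feasibility conditions and that $I(R)=I$.

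It remains to check convexity. Both $H_{\mathcal T}$ and $U$ are line-convex, so $R$ is line-convex. Consider a plane with directions $e_i,e_j$. Its pixels of levels $-1$ and $0$ form a staircase path. All of them are in $R$, except for contacts $p_\sigma$ of vertices outside $I$. By $(*)$, each missing contact is bypassed through $p_\sigma-e_i-e_j\in R$.

Every other pixel of $R$ in the plane is joined to this path. From positive level, decrease $x_1$ or $x_2$, one of which varies in the plane, until level 0 is reached. From level below $-1$, increase that coordinate until level $-1$ is reached. These moves stay in $H_{\mathcal T}\cap U$, and the margin of 10 keeps them inside the grid. So all planar sections are connected.

Finally, the connected section $x_2=-L$ contains a pixel of level 0 at every value of $z$. It therefore joins all the layers, and $R$ is connected. $\square$

## 7 Strong NP-completeness of Maximizing Support or Confidence

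This section turns to the other two objectives. Given thresholds $\alpha$ and $\beta$, a region is *ample* if its support is at least $\alpha$, and *confident* if its confidence is at least $\beta$. Sprague [15] showed that deciding whether an ample and confident region exists is NP-complete for his planar classes. His reduction is from PARTITION, and needs record counts that are exponential in the size of the grid. With three attributes, polynomially many records suffice.

**Proposition 7.1** *Let $c\ge1$, $a+c\ge3$ and $\beta=1/2$, and let the database be listed record by record. Deciding whether an ample and confident region of type $(a,c,f)$ exists is NP-complete. For every $\varepsilon>0$, approximating the maximum support of a confident region within $N^{1-\varepsilon}$ is NP-hard.*

*Proof.* The type, support and confidence of a given region can be checked in polynomial time, so the problem is in NP.

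Take the padded instance of Proposition 4.1, and realize its gains by records with $\theta=1/2$. A region containing a record is then confident exactly when its gain is nonnegative. All records satisfying the target lie in the blocks. Let $A$ be their number in one block, which is polynomial in $k$ and independent of $t$.

If $\mathrm{ind}(G)\ge T$, some region has gain at least $t$. It is confident, and its support is at least $t$. If $\mathrm{ind}(G)<T$, then by Proposition 4.1(2) a confident region meets at most $\tau+1$ blocks, so its support is at most $(\tau+1)A$.

We may assume $\varepsilon<1$. Choose $t$, polynomial in $k$, with $t^\varepsilon>(\tau+1)A(b+1)$. The two cases are then separated by a factor greater than $N^{1-\varepsilon}$. Setting $\alpha=t$ gives the reduction to the decision problem. $\square$
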